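# Differential Equation Invariants in Almost All Interpretations

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform substitution calculus for *differential dynamic logic* (dL) lets function symbols range over all smooth functions. This article asks which formulas hold in *almost all* of these interpretations. The question is shown to be decidable for invariants of differential equations, where the invariant and the evolution domain are arbitrary quantifier-free arithmetic formulas and nested function symbols may occur anywhere. By contrast, the invariants that hold in all interpretations are not recursively enumerable. The answer is the same whether "almost all" refers to a dense set, to a comeager set, or to almost all polynomials up to a computable degree. Extended by the chain rule and five axioms, the calculus proves each such invariant from a quantifier-free assumption that itself holds in almost all interpretations.

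The proof rests on a basis theorem for the non-Noetherian ring of terms, which also yields a result about ordinary validity. For equational postconditions of hybrid programs with loops and differential equations, validity is decidable and the extended calculus is complete, provided preconditions are quantifier-free and all tests and evolution domains are disequations.

## 1 Introduction

*Differential dynamic logic* (dL) specifies and verifies programs that mix discrete steps with differential equations. Platzer's uniform substitution calculus [16] is built on *uninterpreted function symbols*, which denote arbitrary smooth functions. They serve to state axioms, but they can equally stand for an unknown force, sensor or controller in a model.

These symbols lie outside the known theory of invariants. For polynomial differential equations, invariance of semialgebraic sets is decidable [11, 4] and completely axiomatized [17, 15]. Platzer and Tan [18] extend the axiomatization to term languages in which some Lie derivative of each term is a computable combination of the lower ones. This covers Noetherian functions such as $\exp$ and $\sin$. It fails already for the term $g(x)$ along $x'=1$, whose Lie derivatives are unrelated. The obstacle cannot be removed: no sound effective calculus proves all valid invariants with function symbols (Theorem 2).

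Validity, however, takes every interpretation into account, no matter how degenerate. Many facts about dynamical systems, such as observability [1], are true only for generic functions. The goal of this article is to determine what happens to dL when "all interpretations" is replaced by "almost all interpretations".

The main result (Theorem 14) is that invariance becomes decidable. It applies to every formula $P\to[x'=f\,\&\,Q]P$ with quantifier-free arithmetic $P$ and $Q$. Function symbols may have any arity, may be nested and differentiated, and may be shared between $P$, $f$ and $Q$. The sets $P$ and $Q$ need not be open, closed or bounded. If the formula holds generically, the procedure finds a proof of it from an explicit assumption that holds generically. Otherwise the formula fails on a nonempty open set of interpretations.

The reason is that a point can satisfy only a bounded number of independent equations in a generic interpretation. This gives a substitute for Hilbert's basis theorem (Theorem 8), strong enough to produce invariants that are correct in *every* interpretation. As a consequence, ordinary validity is decidable and completely axiomatized for equational properties of hybrid programs guarded by disequations (Theorem 16).

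Counting transcendence degrees for generic functions goes back to Zilber [21] and Koiran [9]. Grigoriev [5] and Le Gal [10] prove that generic smooth functions restricted to compact sets generate o-minimal structures, by transversality and by a transcendence condition, respectively. Both ideas are used below. Miller [13] decides the theory of one fixed generic family of restricted quasianalytic functions from approximations of those functions. Ratschan [19] decides quantifier-free satisfiability with smooth function symbols and semidecides robust satisfiability. None of these works treats invariance under differential equations. The closest predecessors of Theorem 16 concern polynomial programs [14], discrete programs with linear arithmetic and uninterpreted functions [7], and hybrid programs with fixed Noetherian functions [17, 18].

The article defines generic validity (Section 2), decides it for arithmetic (Section 3), and proves the basis theorem (Section 4). It then extends the calculus (Section 5) and proves completeness and decidability (Section 6). Lemmas are proved in Appendix A.

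## 2 Differential Dynamic Logic with Generic Interpretations

This section fixes the part of dL under consideration and introduces generic validity.

### 2.1 Syntax

Let $x=(x_1,\dots,x_n)$ be a finite list of variables and $\Sigma$ a finite set of function symbols. Both are part of the input of the decision problems. Each $g\in\Sigma$ of arity $k$ comes with symbols $\partial^\beta g$ of *order* $|\beta|$ for $\beta\in\mathbb N^k$, where $\partial^0g$ is $g$. The set of all these symbols is $\Omega$, and $\partial_ih\in\Omega$ names the $i$-th partial derivative of $h\in\Omega$.

**Definition 1 (Terms).** *Terms* are generated by the following grammar, with $c\in\mathbb Q$ and $h\in\Omega$:
$$e ::= x_i \mid c \mid e_1+e_2 \mid e_1\cdot e_2 \mid h(e_1,\dots,e_k).$$
Terms of the last form are *applications*. A *quantifier-free formula* is a Boolean combination of atoms $e=0$, $e>0$ and $e<0$.

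For a finite set $E$ of terms, $E=0$ abbreviates $\bigwedge_{e\in E}e=0$. A differential equation $x'=f\,\&\,Q$ consists of a vector $f$ of $n$ terms and a quantifier-free evolution domain $Q$. Variables that stay constant have the equation $x_i'=0$, and an omitted domain is $1\ne0$. The *Lie derivative* $L$ along $f$ is the derivation with $Lc=0$, $Lx_i=f_i$ and
$$L\,h(e_1,\dots,e_k)=\sum_i\partial_ih(e_1,\dots,e_k)\cdot Le_i.$$

**Definition 2 (Invariance formula).** An *invariance formula* has the form $P\to[x'=f\,\&\,Q]P$ with $P,Q$ quantifier-free.

### 2.2 Semantics

The semantics is that of [16]. An *interpretation* $I$ assigns a $C^\infty$ function $I(g):\mathbb R^k\to\mathbb R$ to each $g\in\Sigma$, and $I(\partial^\beta g)=\partial^\beta I(g)$. A *point* is a pair $w=(I,\nu)$ with a state $\nu\in\mathbb R^n$, and $e(w)$ is the value of $e$ there. The formula $[\alpha]P$ is true at $w$ if $P$ is true at the end of every run of $\alpha$ from $w$. Runs leave $I$ unchanged. The runs of $x'=f\,\&\,Q$ are the solutions on compact time intervals, possibly of length zero, that satisfy $Q$ throughout. Along them, $Le$ is the time derivative of $e$.

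A formula is *valid in $I$* if it is true at $(I,\nu)$ for all $\nu$, and *valid* if it is valid in all $I$. Interpretations form a Fréchet space under uniform convergence of all derivatives on compact sets, and $e(w)$ is continuous in $w$. Let $\mathcal P_D$ be the finite-dimensional subspace of interpretations by real polynomials of degree at most $D$, equipped with Lebesgue measure.

**Definition 3 (Generic validity).** A formula is *generically valid* if the set of interpretations in which it is valid is comeager, that is, contains a countable intersection of dense open sets.

Generic validity is preserved by conjunction and modus ponens. It is not preserved by uniform substitution: $g(0)\ne0$ is generically valid and has the instance $0\ne0$.

**Example 1 (Observability).** For scalar variables $x,y,s$, the invariance formula
$$s=0\to[x'=g(x),\,y'=g(y),\,s'=1\;\&\;h(x)=h(y)\wedge x\ne y]\,s=0$$
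says that two different states of the system $g$ cannot produce the same output $h$ for a positive amount of time. It fails for constant $h$, but will turn out to be generically valid.

Without differential equations, ordinary validity is well understood; compare [19].

**Lemma 1 (Interpolation).** *At $m$ distinct points of $\mathbb R^k$, the derivatives of order at most $r$ of a polynomial of degree less than $m(r+1)$ can be prescribed arbitrarily. A quantifier-free formula is valid iff it is valid in all polynomial interpretations. This is decidable, and every valid quantifier-free formula follows from real arithmetic in first-order logic with equality.*

One differential equation changes the picture. The following argument uses a classical way of defining integers by Euler's equation $sy'=ky$; see [20, 3].

**Theorem 2 (Validity is not axiomatizable).** *The valid invariance formulas are not recursively enumerable.*

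*Proof.* For an integer polynomial $R(k_1,\dots,k_l)$, consider $s=0\to[\alpha]s=0$, where $\alpha$ has the equations $s'=1$, $k_i'=0$, $y_i'=g_i(s)$ and the domain
$$R(k)=0\wedge\bigwedge_i\big(s\,g_i(s)=k_iy_i\wedge(s=0\vee y_i\ne0)\big).$$
The formula fails iff some run from $s=0$ has positive duration. On such a run, $y_i=C_is^{k_i}$ for $s>0$, with $C_i\ne0$. Since $y_i$ is smooth up to $s=0$, each $k_i$ is a natural number. Conversely, a zero $k\in\mathbb N^l$ of $R$ gives such a run with $y_i=s^{k_i}$ and $g_i$ its derivative. So the formula is valid iff $R$ has no zero in $\mathbb N^l$. The polynomials without such a zero are not recursively enumerable [12]. ∎

## 3 Generic Arithmetic

This section decides generic validity of quantifier-free formulas. The first step gives the value of each application a variable of its own.

**Definition 4 (Chain).** A *chain* $\tau$ of length $m$ is a sequence $(h_1,a_1),\dots,(h_m,a_m)$, where $h_j\in\Omega$ and $a_j$ is a tuple of polynomials in $\mathbb Q[x,u_1,\dots,u_{j-1}]$ matching the arity of $h_j$. It defines the terms
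$$\tau_j=h_j\big(a_j(x,\tau_1,\dots,\tau_{j-1})\big).$$
For $b\in\mathbb Q[x,u_1,\dots,u_m]$, write $b[\tau]$ for the term $b(x,\tau_1,\dots,\tau_m)$. For $w=(I,\nu)$, put $\tau(w)=(\nu,\tau_1(w),\dots,\tau_m(w))$. The chain is *separated at $w$* if $\tau(w)$ lies in the open set
$$U_\tau=\{z\in\mathbb R^{n+m}: a_i(z)\ne a_j(z)\text{ whenever }i<j\text{ and }h_i=h_j\}.$$

**Lemma 3 (Flattening).** *Let $\chi$ be quantifier-free with $m$ applications of order at most $r$. There are finitely many pairs $(\tau,M)$ such that $\chi$ is false at $w$ iff $\tau(w)\in M$ for one of them. Here $\tau$ is a chain of length at most $m$ with symbols of order at most $r$, and $M$ is a smooth submanifold of $U_\tau$. Moreover, the interpretations in which $\chi$ is valid form a $G_\delta$ set.*

For a chain $\tau$ of length $m$ and a submanifold $M\subseteq U_\tau$, define
$$\Phi_I:M\to\mathbb R^m,\qquad z=(\nu,u)\mapsto\big(u_j-I(h_j)(a_j(z))\big)_{j\le m}.$$
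By induction on $j$, a vector $z=(\nu,u)\in M$ is a zero of $\Phi_I$ iff $z=\tau(I,\nu)$. A zero is *regular* if the differential of $\Phi_I$ is surjective there.

**Lemma 4 (Regular zeros).** *Let $\tau$ have length $m$ and symbols of order at most $r$, and let $D\ge m(r+2)$.*

1. *For every $I$ and almost all $\pi\in\mathcal P_D$, all zeros of $\Phi_{I+\pi}$ are regular.*
2. *If $\Phi_I$ has a regular zero, then $\Phi_{\tilde I}$ has a zero for all $\tilde I$ near $I$.*
3. *If $\Phi_I$ has a regular zero, then so does $\Phi_\pi$ for some $\pi\in\mathcal P_D$.*

**Theorem 5 (Generic arithmetic).** *Let $\chi$ be quantifier-free with $m$ applications of order at most $r$, and let $D\ge m(r+2)$. The following conditions are equivalent and decidable.*

- (a) *The formula is valid in a dense set of interpretations.*
- (b) *It is generically valid.*
- (c) *For every $I$, it is valid in $I+\pi$ for almost all $\pi\in\mathcal P_D$.*
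- (d) *It is valid in almost all $\pi\in\mathcal P_D$.*

*Proof.* Conditions (a) and (b) are equivalent by Lemma 3 and Baire's theorem. Take the pairs $(\tau,M)$ from Lemma 3.

Suppose no $\Phi_I$ has a regular zero, for any pair and any $I$. Then Lemma 4(1) gives (c). This implies (d) by taking $I=0$, and (a) by taking $\pi$ small.

Suppose some $\Phi_I$ has a regular zero. By Lemma 4(2), $\chi$ fails on a nonempty open set of interpretations, so (a) is false. By Lemma 4(3) and (2), it fails on a nonempty open subset of $\mathcal P_D$, so (d) and (c) are false.

To decide (d), substitute polynomials of degree $D$ with variable coefficients for the function symbols. The coefficient vectors for which $\chi$ is not valid form a semialgebraic set. Such a set is null iff it contains no ball, and this is a sentence of real arithmetic. ∎

Condition (c) is a form of prevalence in the sense of Hunt, Sauer and Yorke [8].

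## 4 A Basis Theorem for Terms

A differential equation gives rise to infinitely many terms $e,Le,L^2e,\dots$. This section shows that finitely many suffice in interpretations that are not too degenerate.

### 4.1 Tame Interpretations

The following notion is a variant of Le Gal's strong transcendence [10].

**Definition 5 (Tameness).** An interpretation $I$ is *$d$-tame* if its functions are real analytic and
$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q\big(a_1,\dots,a_m,\,I(h_1)(a_1),\dots,I(h_m)(a_m)\big)\ge m-d$$
for all $m$ and all distinct pairs $(h_1,a_1),\dots,(h_m,a_m)$ of a symbol in $\Omega$ and a real argument tuple. A point is $d$-tame if its interpretation is.

**Lemma 6 (Density).**

1. *The $0$-tame interpretations are dense.*
2. *For each quantifier-free $\Gamma$ there is a $d$ such that every point satisfying $\Gamma$ is a limit of $d$-tame points satisfying $\Gamma$.*

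**Example 2 (Observability, continued).** Suppose Example 1 had a run of positive duration in a $0$-tame interpretation. At its start, $x\ne y$ and $e=Le=L^2e=0$ for $e=h(x)-h(y)$.

If $g(x)=g(y)=0$, then $x,y$ and the four values of $g,h$ at $x,y$ have transcendence degree at most 3, which is impossible. So assume $g(x)\ne0$, by symmetry. The three equations express $h(x),\partial h(x),\partial^2h(x)$ rationally in seven other values: those of $g,\partial g$ at $x,y$ and those of $h,\partial h,\partial^2h$ at $y$. Together with $x,y$, these ten values have transcendence degree at most 9, which is impossible too.

The formula is therefore valid in a dense set of interpretations. Theorem 14 will turn this into generic validity.

### 4.2 Congruence Ideals

Let $T$ be the ring of terms modulo the identities of commutative $\mathbb Q$-algebras, applied also inside arguments. It is not Noetherian as soon as $\Sigma$ has a symbol of positive arity.

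**Definition 6 (Congruence ideal).** An ideal $J\subseteq T$ is a *congruence ideal* if $a-b\in J$ implies $h(\dots,a,\dots)-h(\dots,b,\dots)\in J$ for all $h\in\Omega$, where the other arguments agree. The least congruence ideal containing $E$ is $\langle E\rangle$. For a set $X$ of points, $J(X)$ is the congruence ideal of terms that vanish on $X$.

For a single point $w$, the ideal $J(w)$ is prime.

**Definition 7 (Cell).** A *cell* $C=(\tau,\mathfrak p)$ consists of a chain of some length $m$ and a prime ideal $\mathfrak p\subseteq\mathbb Q[x,u_1,\dots,u_m]$. Its *height* is the height of $\mathfrak p$. A point $w$ belongs to $C$ if $\tau$ is separated at $w$ and $\mathfrak p$ vanishes at $\tau(w)$. Let $E_C$ consist of the terms $b[\tau]$ for $b$ in a fixed finite generating set of $\mathfrak p$. A set of points is *small in $C$* if finitely many cells of greater height than $C$ cover it.

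If a $d$-tame point $w$ belongs to $C$, then the transcendence degree of $\tau(w)$ is at least $m-d$ and at most $n+m-\operatorname{ht}\mathfrak p$. Hence
$$\operatorname{ht}\mathfrak p\le n+d.\tag{1}$$
The length of the chain has cancelled, so this bound survives the introduction of any number of new applications.

**Lemma 7 (Splitting).** *For every cell $C$ and term $e$, either $e\in\langle E_C\rangle$ or the set $\{w\in C:e(w)=0\}$ is small in $C$.*

**Theorem 8 (Basis theorem).** *Fix $d\in\mathbb N$.*

1. *For every set $X$ of $d$-tame points, $J(X)=\langle E_1\rangle\cap\dots\cap\langle E_k\rangle$ for some $k\ge0$ and finite sets $E_i$ such that each $\langle E_i\rangle$ is prime.*
2. *Every set $W$ of terms has a finite subset $W_0$ with the same common zeros among the $d$-tame points.*

*Proof.* Both claims are proved for the points of a given cell $C$, by downward induction on its height. This suffices, because the cell with the empty chain and the zero ideal contains all points. By (1), there is nothing to prove for heights above $n+d$.

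For (1), let $X\subseteq C$. If $X$ is covered by cells $C_1,\dots,C_l$ of greater height, then $J(X)=\bigcap_iJ(X\cap C_i)$ and the induction hypothesis applies. Otherwise $X$ is not small, and in particular is nonempty. Lemma 7 puts every $e\in J(X)$ into $\langle E_C\rangle$. Since $E_C$ vanishes on $X$, this gives $J(X)=\langle E_C\rangle$. If $e_1e_2\in J(X)$, then the zeros of $e_1$ and $e_2$ in $C$ cover $X$. One of these two sets is not small, so $e_1$ or $e_2$ lies in $\langle E_C\rangle$. Thus this ideal is prime.

For (2), take $W_0=\emptyset$ if $W\subseteq\langle E_C\rangle$. Otherwise choose $e\in W\setminus\langle E_C\rangle$ and cover its zeros in $C$ by finitely many cells of greater height. Let $W_0$ consist of $e$ and the finite subsets of $W$ obtained for these cells. ∎

## 5 Axioms

This section extends the calculus by valid formulas only. Genericity will enter proofs through explicit assumptions.

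### 5.1 Lipschitz Bounds and Local Progress

Write $\vdash$ for provability in the calculus of [16, Figs. 2 and 3], in its vectorial form, with first-order logic with equality, real arithmetic, and the axioms of Figure 1. Uniform substitution is applied only to symbols outside $\Omega$, such as $a,b,c,f,p,q$ in the figure. With fresh variables $t,\varepsilon$, abbreviate
$$\bigcirc_fR\;\equiv\;\exists\varepsilon{>}0\,\forall t\,\big(t=0\to[x'=f,t'=1](0<t<\varepsilon\to R)\big).$$
Smooth differential equations have unique local solutions. So $\bigcirc_fR$ says that $R$ holds along the solution at all sufficiently small positive times.

$$
\begin{array}{ll}
\partial & \big(h(a_1(x),\dots,a_k(x))\big)'=\sum_i\partial_ih(a_1(x),\dots,a_k(x))\cdot(a_i(x))'\qquad(h\in\Omega)\\[4pt]
\mathrm{DL} & \forall K\,[x'=f(x)\,\&\,q(x)\wedge(c(a(x),x)-c(b(x),x))^2\le K^2(a(x)-b(x))^2]\,p(x)\\
&\qquad\to[x'=f(x)\,\&\,q(x)]\,p(x)\\[4pt]
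\mathrm{LB} & [x'=f(x)]\,p(x)\to\bigcirc_f\,p(x)\\[4pt]
\mathrm{LC} & a(x)>0\to\bigcirc_f\,(a(x)>0)\\[4pt]
\mathrm{LM} & a(x)=0\wedge\bigcirc_f\,((a(x))'>0)\to\bigcirc_f\,(a(x)>0)\\[4pt]
\mathrm{LI} & \forall x\big(q(x)\wedge p(x)\to\bigcirc_f\,p(x)\vee\bigcirc_f\neg q(x)\big)\\
&\quad\wedge\;\forall x\big(q(x)\wedge\neg p(x)\to\bigcirc_{-f}\neg p(x)\vee\bigcirc_{-f}\neg q(x)\big)\\
&\qquad\to\big(p(x)\to[x'=f(x)\,\&\,q(x)]\,p(x)\big)
\end{array}
$$

*Figure 1: Additional axioms.*

The chain rule $\partial$ is as in [18, Lemma 2.5]. Together with DE and the differential axioms of [16], it replaces a differential $(e)'$ by $Le$ in postconditions of $x'=f$. The *differential Lipschitz* axiom DL allows a proof to assume a Lipschitz bound whose constant it does not know. Axioms LB, LC, LM and LI are variants of the local progress and real induction principles of Platzer and Tan [17, 18].

The operator $\bigcirc_f$ is provably monotone, because box modalities are. Moreover,
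$$\vdash\bigcirc_fR\wedge\bigcirc_fS\to\bigcirc_f(R\wedge S).\tag{2}$$
To derive this, choose the smaller of the two witnesses $\varepsilon$, carry their comparison into the postcondition by axiom V, and combine the postconditions by axiom K.

### 5.2 Soundness

**Theorem 9 (Soundness).** *Every provable formula is valid.*

*Proof.* The soundness proof of [16] applies to the original axioms and rules, since substitutions leave the interpretation of $\Omega$ unchanged. Axiom $\partial$ is the chain rule, LB is immediate, LC holds by continuity, and LM holds by the mean value theorem.

For DL, consider a run of $x'=f(x)\,\&\,q(x)$. Its range $Z$ is compact, so $|a|,|b|\le\rho$ on $Z$ for some $\rho$. Let $K$ bound $|\partial_1c|$ on $[-\rho,\rho]\times Z$. For this $K$, the run satisfies the additional constraint and therefore ends in $p$.

For LI, suppose the two assumptions hold and some run on $[0,r]$ stays in $q$, starts in $p$ and ends outside $p$. Let $s$ be the infimum of the times at which $p$ fails. If $p$ holds at time $s$, then $s<r$, and both $\bigcirc_fp$ and $\bigcirc_f\neg q$ are false there. If $p$ fails at time $s$, then $s>0$ and $p\wedge q$ holds on $[0,s)$. So both $\bigcirc_{-f}\neg p$ and $\bigcirc_{-f}\neg q$ are false at time $s$. Either case contradicts an assumption. ∎

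Axiom DL makes congruence ideals usable for differential equations. For example, $x=y$ is an invariant of $x'=g(x),\,y'=g(y)$. Its Lie derivative $g(x)-g(y)$ lies in $\langle x-y\rangle$ without being a multiple of $x-y$ in $T$.

**Lemma 10 (Differential congruence ideals).** *If $E$ is finite and $Le\in\langle E\rangle$ for all $e\in E$, then $\vdash E=0\to[x'=f\,\&\,Q]\,E=0$.*

## 6 Completeness and Decidability

This section first eliminates modalities from equational formulas, then settles generic invariance, and finally returns to ordinary validity.

### 6.1 Equational Formulas

**Definition 8 (Equational formula).** *Equational formulas* and *equational programs* are generated by the following grammar, with terms $e,q$:
$$
\begin{aligned}
P&::=e=0\mid P_1\wedge P_2\mid P_1\vee P_2\mid[\alpha]P,\\
\alpha&::=x_i:=e\mid{?q\ne0}\mid x'=f\,\&\,q\ne0\mid\alpha_1\cup\alpha_2\mid\alpha_1;\alpha_2\mid\alpha^*.
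\end{aligned}
$$

An equational formula expands into a set of equations, usually infinite. First let programs act on sets $W$ of terms:
$$
\begin{aligned}
(x_i:=e)(W)&=\{b[e/x_i]:b\in W\}, & (\alpha\cup\beta)(W)&=\alpha(W)\cup\beta(W),\\
(?q\ne0)(W)&=\{qb:b\in W\}, & (\alpha;\beta)(W)&=\alpha(\beta(W)),\\
(x'=f\,\&\,q\ne0)(W)&=\{qL^kb:b\in W,\ k\ge0\}, & \alpha^*(W)&=\textstyle\bigcup_{k\ge0}\alpha^k(W).
\end{aligned}
$$
Put $W(e=0)=\{e\}$, $W(P_1\wedge P_2)=W(P_1)\cup W(P_2)$ and $W([\alpha]P)=\alpha(W(P))$. Let $W(P_1\vee P_2)$ consist of the products $b_1b_2$ with $b_i\in W(P_i)$. The set $W(P)$ can be enumerated effectively from $P$.

**Lemma 11 (Expansion).** *If an equational formula $P$ is true at $w$, then $W(P)$ vanishes at $w$. The converse holds if the interpretation of $w$ is analytic.*

For a set $X$ of $d$-tame points, choose a decomposition as in Theorem 8(1) from which no ideal can be omitted. Define its *closure formula*
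$$F_X\;\equiv\;E_1=0\vee\dots\vee E_k=0.$$
A prime ideal contains a finite intersection of ideals iff it contains one of them. So, for *every* point $w$, tame or not,
$$F_X\text{ is true at }w\iff J(X)\subseteq J(w).\tag{3}$$
This is why information about tame points alone leads to valid formulas.

**Lemma 12 (Closure formulas).** *Let $X$ be a set of $d$-tame points.*

1. *If $\alpha$ is an equational program and $Y$ is the set of endpoints of its runs from $X$, then $\vdash F_X\to[\alpha]F_Y$.*
2. *If an equational formula $P$ is true on $X$, then $\vdash F_X\to P$.*

**Theorem 13 (Generic elimination).** *For every equational formula $P$, one can compute a finite $W_0\subseteq W(P)$ and a quantifier-free $F$ such that $\vdash F\to P$ and $W_0=0\to F$ is generically valid. In particular, $P\leftrightarrow F$ is generically valid.*

*Proof.* Let $X$ be the set of $0$-tame points at which $P$ is true, and let $F$ be $F_X$. Lemma 12 gives $\vdash F\to P$. Choose $W_0\subseteq W(P)$ by Theorem 8(2) with $d=0$. A $0$-tame zero of $W_0$ is a zero of $W(P)$. It therefore lies in $X$ by Lemma 11 and satisfies $F$ by (3). Thus $W_0=0\to F$ is valid in all $0$-tame interpretations. It is generically valid by Lemma 6(1) and Theorem 5.

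So suitable $W_0$ and $F$ exist. To find some, enumerate all triples of a finite $W_0\subseteq W(P)$, a quantifier-free $F$, and a proof of $F\to P$. Stop when the procedure of Theorem 5 accepts $W_0=0\to F$. The last claim follows because $P\to W_0=0$ is valid by Lemma 11. ∎

### 6.2 Generic Invariance

Theorem 13 supplies the finiteness that the local invariance criterion of Liu, Zhan and Zhao [11] requires.

**Theorem 14 (Generic invariance).** *For every invariance formula $\phi$, one can compute a number $D_0$ such that the following conditions are equivalent for all $D\ge D_0$. They are decidable.*

- (a) *$\phi$ is valid in a dense set of interpretations.*
- (b) *$\phi$ is generically valid.*
- (c) *For every $I$, $\phi$ is valid in $I+\pi$ for almost all $\pi\in\mathcal P_D$.*
- (d) *$\phi$ is valid in almost all $\pi\in\mathcal P_D$.*
- (e) *$\vdash(\forall x\,A)\to\phi$ for some generically valid quantifier-free formula $A$.*

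*Proof.* Let $\phi$ be $P\to[x'=f\,\&\,Q]P$.

*Signs of terms.* For each term $e$ compared with $0$ in $P$ or $Q$, apply Theorem 13 to $[x'=f]e=0$. Its expansion is $\{L^ke:k\ge0\}$. This yields a number $N$ and a quantifier-free formula $e^=$ such that $\vdash e^=\to[x'=f]e=0$ and
$$\Big(\bigwedge_{k\le N}L^ke=0\Big)\to e^=\tag{4}$$
is generically valid. Define
$$e^>\;\equiv\;\bigvee_{k\le N}\Big(\bigwedge_{i<k}L^ie=0\;\wedge\;L^ke>0\Big),$$
and define $e^<$ with $L^ke<0$ instead.

Axiom LB proves $e^=\to\bigcirc_f(e=0)$. From the $k$-th disjunct of $e^>$, one use of LC gives $\bigcirc_f(L^ke>0)$, and $k$ uses of LM then give $\bigcirc_f(e>0)$. The same argument for $-e$ proves $e^<\to\bigcirc_f(e<0)$. By (4), the disjunction $e^=\vee e^>\vee e^<$ is generically valid.

*Formulas.* Let $R$ be one of $P,\neg P,Q,\neg Q$. Push negations to the atoms and remove them by trichotomy. Then replace the atoms $e=0$, $e>0$, $e<0$ by $e^=$, $e^>$, $e^<$ to obtain $R^+$. Monotonicity and (2) give
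$$\vdash R^+\to\bigcirc_fR.\tag{5}$$
By induction on the Boolean structure, $P^+\vee(\neg P)^+$ and $Q^+\vee(\neg Q)^+$ are generically valid. The same construction for $-f$ gives formulas $R^-$ with the corresponding properties.

*A sufficient and a necessary condition.* Define
$$
\begin{aligned}
A&\equiv\big(Q\wedge P\to P^+\vee(\neg Q)^+\big)\wedge\big(Q\wedge\neg P\to(\neg P)^-\vee(\neg Q)^-\big),\\
B&\equiv\neg\big(Q\wedge P\wedge(\neg P)^+\wedge Q^+\big)\wedge\neg\big(Q\wedge\neg P\wedge P^-\wedge Q^-\big).
\end{aligned}
$$
These computable quantifier-free formulas have three properties.

1. $\vdash(\forall x\,A)\to\phi$. This follows from LI by (5) and its analogue for $-f$.
2. If $\phi$ is valid in $I$, then so is $B$. Indeed, from a state violating the first conjunct of $B$, a short run stays in $Q$ and leaves $P$, by (5). A state violating the second conjunct lies outside $P$ and is the end of a short run within $Q$ that starts in $P$.
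3. $B\to A$ is generically valid. It follows propositionally from the generically valid disjunctions $P^\pm\vee(\neg P)^\pm$ and $Q^\pm\vee(\neg Q)^\pm$.

*Equivalence.* Let $D_0$ be the larger of the degree bounds of Theorem 5 for $A$ and $B$. Condition (e) implies (b) by soundness, (b) implies (a), and (c) implies (d). If $\phi$ satisfies (a) or (d), then so does $B$, by property 2. Then $B$ is generically valid by Theorem 5, and so is $A$ by property 3. Conversely, if $A$ is generically valid, then it satisfies (a)–(d) by Theorem 5, and property 1 gives (a)–(e) for $\phi$.

Each condition is thus equivalent to generic validity of $A$, which Theorem 5 decides. ∎

The implication in (e) is valid, so it holds for every concrete choice of the functions. For polynomials with rational coefficients, its assumption is a sentence of real arithmetic. The theorem also extends to inductive invariants of hybrid automata.

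**Corollary 15 (Hybrid invariants).** *Generic validity of $P\to[(\alpha_1\cup\dots\cup\alpha_k)^*]P$ is decidable if $P$ is quantifier-free and each $\alpha_i$ is either a differential equation with a quantifier-free domain or a sequence of assignments and quantifier-free tests.*

*Proof.* The formula is valid in $I$ iff every $P\to[\alpha_i]P$ is. Hence it is generically valid iff all of these are. Each is an invariance formula or is equivalent to a quantifier-free formula, so Theorems 14 and 5 apply. ∎

### 6.3 Validity of Equational Properties

For equational postconditions, tame interpretations determine ordinary validity. The precondition may describe a nongeneric situation such as $g(0)=\partial g(0)=0$, which is the reason for allowing $d>0$.

**Theorem 16 (Equational completeness).** *Let $\Gamma$ be quantifier-free and $P$ equational. Then $\Gamma\to P$ is valid iff it is valid in all polynomial interpretations iff it is provable. This is decidable.*

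*Proof.* Provability implies validity, which implies validity in all polynomial interpretations. By Lemmas 11 and 1, the latter implies
$$\Gamma\to e=0\text{ is valid for every }e\in W(P).\tag{6}$$
Assume (6). Take $d$ from Lemma 6(2), and let $X$ be the set of $d$-tame points satisfying $\Gamma$. By Lemma 11, $P$ is true on $X$, so $\vdash F_X\to P$ by Lemma 12.

Every point $w$ satisfying $\Gamma$ is a limit of points of $X$. Hence $J(X)\subseteq J(w)$ by continuity. By (3), the formula $\Gamma\to F_X$ is valid, and it is provable by Lemma 1. Thus $\vdash\Gamma\to P$, and all the conditions are equivalent to (6).

To decide them, search simultaneously for a proof and for a term $e$ that violates (6), testing each $e$ by Lemma 1. ∎

**Example 3 (Equations in the domain).** The restriction on evolution domains matters. The formula
$$s=0\to[s'=1\;\&\;\partial g(s)=g(s)\wedge g(s)\ne0]\,s=0$$
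is valid in all polynomial interpretations, but fails for $g=\exp$.

## 7 Conclusions

Uninterpreted smooth functions put the valid quantifier-free invariants of differential equations beyond the reach of any sound effective calculus. Disregarding a meager set of interpretations makes invariance decidable, with no restriction on the Boolean form of the invariant or its evolution domain. Each generically valid invariant has a proof from a generically valid quantifier-free assumption. For equational properties of hybrid programs guarded by disequations, the same basis theorem gives completeness for ordinary validity.

The procedures find their certificates by search, and no complexity bound is claimed. Explicit bounds on the number of Lie derivatives in (4) remain open, as does the question whether DL is derivable from the other axioms.

## A Proofs

Besides the theorems of Baire and Tarski, the proofs use the following standard results.

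- *Semialgebraic sets* [2]. Every semialgebraic set is a finite union of smooth semialgebraic submanifolds. The real zero set of a prime ideal $\mathfrak p\subseteq\mathbb Q[z]$ has dimension at most $\dim\mathbb Q[z]/\mathfrak p$.
- *Parametric transversality* [6]. If $\Psi:M\times\mathbb R^l\to\mathbb R^m$ is a smooth submersion, then $0$ is a regular value of $\Psi(\cdot,\pi)$ for almost all $\pi$.
- *Prime ideals.* For a prime $\mathfrak p\subseteq\mathbb Q[z_1,\dots,z_l]$, both the dimension and the transcendence degree of the quotient equal $l-\operatorname{ht}\mathfrak p$. Adding variables extends $\mathfrak p$ to a prime of the same height. Every ideal has finitely many minimal primes, and each prime containing the ideal contains one of them.

**Proof of Lemma 1.** Let the points be $a_1,\dots,a_m$. For $i\ne j$, choose an affine function $\ell_{ij}$ that vanishes at $a_i$ but not at $a_j$. Multiply $\prod_{i\ne j}\ell_{ij}^{\,r+1}$ by a polynomial of degree at most $r$. The derivatives of the product up to order $r$ vanish at every $a_i$ with $i\ne j$. At $a_j$ they can be prescribed arbitrarily, since the first factor is nonzero there. Summing over $j$ proves the first claim.

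Given a quantifier-free $\chi$, replace each application by a fresh variable, also inside arguments. Let $\chi^\circ$ say that the resulting formula holds whenever applications of the same symbol to equal arguments receive equal values. This is Ackermann's reduction. If $\chi^\circ$ is true for all real values, then $\chi$ follows by instantiation and the equality axioms. Otherwise a counterexample prescribes a state and values for finitely many distinct pairs $(h,a)$. By the first claim, some polynomial interpretation takes these values, and $\chi$ fails in it. ∎

**Proof of Lemma 3.** Process the applications of $\chi$ from the inside out. Maintain a chain, a list of polynomial conditions, and a polynomial representing each processed subterm. Suppose the next application has symbol $h$ and its arguments are represented by $a$. Branch into the following cases:

- For each earlier $i$ with $h_i=h$, record $a=a_i$ and represent the application by $u_i$.
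- Record $a\ne a_i$ for all such $i$, append $(h,a)$ to the chain, and represent the application by the new variable.

For every $w$, there is a branch whose conditions hold at $\tau(w)$. Whenever they hold, each subterm has the value of its polynomial at $\tau(w)$. The conditions of a branch, together with the translation of $\neg\chi$, define a semialgebraic subset of $U_\tau$. Decomposing these sets into manifolds gives the pairs $(\tau,M)$.

For the last claim, write $\neg\chi$ using only $\wedge$, $\vee$ and atoms $e=0$, $e>0$. For $k\ge1$, strengthen each $e>0$ to $e\ge1/k$. The interpretations in which the result holds at some $|\nu|\le k$ form a closed set, by continuity and compactness. The union of these sets is the set of interpretations in which $\chi$ is not valid. ∎

**Proof of Lemma 4.** (1) For $z\in M$, the pairs $(h_j,a_j(z))$ are distinct. By Lemma 1, the affine map $\pi\mapsto\Phi_{I+\pi}(z)$ is onto $\mathbb R^m$. So $(z,\pi)\mapsto\Phi_{I+\pi}(z)$ is a submersion, and parametric transversality applies.

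(2) Restrict $\Phi_I$ to an $m$-dimensional submanifold through the regular zero on which it is a local diffeomorphism. Every map that is sufficiently $C^1$-close on a compact neighborhood of that zero has a zero as well. This includes $\Phi_{\tilde I}$ for $\tilde I$ near $I$.

(3) Whether $z$ is a regular zero depends only on the derivatives of $I$ of order at most $r+1$ at the points $a_j(z)$. Lemma 1 reproduces these in $\mathcal P_D$. ∎

**Proof of Lemma 6.** (1) Fix $h_1,\dots,h_m\in\Omega$, tuples of variables $y_1,\dots,y_m$ matching their arities, and a prime $\mathfrak p\subseteq\mathbb Q[y,u_1,\dots,u_m]$ whose quotient has dimension less than $m$. Let $\tau$ be the chain $(h_j,y_j)_j$ over the variables $y$. Let $\chi$ be the quantifier-free formula saying that $\tau(w)$ is not a zero of $\mathfrak p$ in $U_\tau$.

These zeros form finitely many manifolds of dimension less than $m$, on which no $\Phi_I$ can have a regular zero. By Lemma 4(1), for every $I$, the formula $\chi$ is valid in $I+\pi$ for almost all $\pi$ in some $\mathcal P_D$.

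Let $\mathcal E$ be the Fréchet space of interpretations whose functions extend to entire functions, with locally uniform convergence of the extensions. It contains the polynomials and embeds continuously and densely in the space of all interpretations. By the preceding paragraph and Lemma 3, $\chi$ is valid in a dense $G_\delta$ subset of $\mathcal E$. There are countably many such $\chi$, so all of them are valid simultaneously in a dense subset of $\mathcal E$. Each interpretation in this subset is $0$-tame, because the rational polynomials vanishing at a tuple that violates Definition 5 would form one of the primes $\mathfrak p$.

(2) Let $\Gamma$ have $m$ applications of order at most $r$. Put $D=m(r+1)$ and $d=\dim\mathcal P_D$. If $I$ is $0$-tame and $\pi\in\mathcal P_D$, then $I+\pi$ is $d$-tame. Indeed, adjoining the $d$ coefficients of $\pi$ to the field of Definition 5 for $I+\pi$ gives a field containing the one for $I$.

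Now let $(I,\nu)$ satisfy $\Gamma$, and let $(h_j,a_j)$ be the distinct pairs used in evaluating $\Gamma$ there. Consider the continuous linear map $\lambda(\tilde I)=(\tilde I(h_j)(a_j))_j$. By Lemma 1, it has a linear right inverse $\rho$ with values in $\mathcal P_D$. Choose $0$-tame $I_k\to I$. The interpretations $I_k+\rho(\lambda(I-I_k))$ are $d$-tame, converge to $I$, and agree with $I$ at all pairs $(h_j,a_j)$. By induction on subterms, they give every term of $\Gamma$ the same value at $\nu$ as $I$ does. ∎

**Proof of Lemma 7.** Let $C=(\tau,\mathfrak p)$ with $\tau$ of length $m$. For $j\ge m$, let $\mathfrak p_j$ be the extension of $\mathfrak p$ to $\mathbb Q[x,u_1,\dots,u_j]$. The chain will be extended step by step, and $\tau^j$ denotes the extension of length $j$. Note that $b\in\mathfrak p_j$ implies $b[\tau^j]\in\langle E_C\rangle$.

Process the applications of $e$ from the inside out, maintaining that each processed subterm is congruent modulo $\langle E_C\rangle$ to some $b[\tau^j]$. Suppose the next application has symbol $h$ and arguments congruent to $a[\tau^j]$. If there is an $i\le j$ with $h_i=h$ and all components of $a-a_i$ in $\mathfrak p_j$, then the application is congruent to $u_i[\tau^j]$. Otherwise append $(h,a)$, so that it is congruent to $u_{j+1}[\tau^{j+1}]$.

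At the end, $e$ is congruent to $b[\tau^l]$ for some $l\ge m$ and some polynomial $b$. If $b\in\mathfrak p_l$, then $e\in\langle E_C\rangle$. Assume $b\notin\mathfrak p_l$, and let $w\in C$ satisfy $e(w)=0$. Since $\langle E_C\rangle\subseteq J(w)$, the polynomial $b$ vanishes at $\tau^l(w)$. Let $j\in[m,l]$ be maximal such that $\tau^j$ is separated at $w$.

- If $j=l$, put $c=b$.
- If $j<l$, then there is an $i\le j$ with $h_i=h_{j+1}$ such that $a_i$ and $a_{j+1}$ agree at $\tau^j(w)$. By construction, some component $c$ of $a_{j+1}-a_i$ lies outside $\mathfrak p_j$.

In both cases $c\notin\mathfrak p_j$, and $c$ vanishes at $\tau^j(w)$. The polynomials vanishing at $\tau^j(w)$ form a prime containing $\mathfrak p_j+(c)$. This prime contains a minimal prime $\mathfrak q$ over $\mathfrak p_j+(c)$. Thus $w$ belongs to the cell $(\tau^j,\mathfrak q)$, whose height exceeds $\operatorname{ht}\mathfrak p_j=\operatorname{ht}\mathfrak p$. Only finitely many triples $(j,c,\mathfrak q)$ can occur. ∎

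**Proof of Lemma 10.** Put $V=\sum_{e\in E}e^2$. A *Lipschitz condition* is a formula
$$\big(h(\dots,a,\dots)-h(\dots,b,\dots)\big)^2\le K^2(a-b)^2$$
with its own fresh variable $K$. Let $J$ consist of all $b\in T$ such that $\Lambda\to b^2\le\kappa V$ is valid for some finite conjunction $\Lambda$ of Lipschitz conditions and some term $\kappa$. The term $\kappa$ may mention the variables $K$.

The set $J$ contains $0$ and $E$. It is closed under multiples, and under sums because $(b_1+b_2)^2\le2b_1^2+2b_2^2$. If $a-b\in J$ with factor $\kappa$, then one more Lipschitz condition puts $h(\dots,a,\dots)-h(\dots,b,\dots)$ into $J$ with factor $K^2\kappa$. Hence $\langle E\rangle\subseteq J$, and so $Le\in J$ for all $e\in E$. Since
$$LV=\sum_{e\in E}2e\,Le\le V+\sum_{e\in E}(Le)^2,$$
some implication $\Lambda\to LV\le\kappa V$ is valid. It is provable by Lemma 1.

The Darboux argument of [17, Lemma 2] now gives
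$$\vdash V\le0\to[x'=f\,\&\,Q\wedge\Lambda]\,V\le0.$$
Explicitly, DG adds the ghosts $y'=-\kappa y$ and $z'=\kappa z/2$, with initial values $1$. Axiom DI proves the invariant $yz^2=1$, and DC adds it to the domain, where it implies $y>0$. Then DI proves the invariant $yV\le0$, because $L(yV)=y(LV-\kappa V)\le0$. By DW, this implies the postcondition $V\le0$.

Finally, remove the conditions in $\Lambda$ one at a time, by generalizing over the corresponding $K$ and applying DL. The claim follows since $V\le0$ is equivalent to $E=0$. ∎

**Proof of Lemma 11.** First consider a program $\alpha$ and an arbitrary set $W$ of terms. If $W$ vanishes at all endpoints of runs from $w$, then $\alpha(W)$ vanishes at $w$, and the converse holds for analytic interpretations. This is proved by induction on $\alpha$, where all cases except differential equations are immediate from the definitions.

For $x'=f\,\&\,q\ne0$, both sides hold if $q(w)=0$. If $q(w)\ne0$, there is a run of positive duration. A term $b$ that vanishes along it has $L^kb(w)=0$ for all $k$. Conversely, in an analytic interpretation, $b$ is an analytic function of time along each run. It vanishes identically if all its derivatives vanish initially.

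The lemma follows by induction on $P$. For disjunctions, all products $b_1b_2$ vanish at $w$ iff one of the two sets of factors vanishes entirely at $w$. ∎

**Proof of Lemma 12.** Runs preserve the interpretation, so all sets below consist of $d$-tame points. Valid quantifier-free formulas are provable by Lemma 1. Hence (3) and primality of $J(w)$ give
$$\vdash F_X\to F_Y\ \text{ if }X\subseteq Y,\qquad\vdash F_{X\cup Y}\to F_X\vee F_Y.\tag{7}$$

(1) The proof is by induction on $\alpha$, for all $X$ simultaneously.

*Assignment.* If $b\in J(Y)$, then $b[e/x_i]\in J(X)$. By (3), $F_X\to F_Y[e/x_i]$ is valid. The assignment axiom concludes this case.

*Test.* The set $Y$ contains all points of $X$ with $q\ne0$. So $b\in J(Y)$ implies $qb\in J(X)$. By (3), $F_X\wedge q\ne0\to F_Y$ is valid. The test axiom concludes this case.

*Differential equation.* Runs of duration zero give $\vdash F_X\wedge q\ne0\to F_Y$, as for tests. Axiom DI with the postcondition $0\ge1$ gives $\vdash q=0\to[\alpha]\,0\ge1$, and thus $\vdash q=0\to[\alpha]F_Y$. It remains to prove $F_Y\to[\alpha]F_Y$.

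Since the domain is open, the solution from any point of $Y$ stays in $Y$ for a positive time. Hence $J(Y)$ is closed under $L$. A classical argument of differential algebra transfers this to each prime $\langle E_i\rangle$ in the chosen decomposition of $J(Y)$. As no ideal can be omitted, there is an $s\notin\langle E_i\rangle$ that lies in all the other primes. For $b\in\langle E_i\rangle$, the product $sb$ lies in $J(Y)$. Therefore
$$s\,Lb=L(sb)-b\,Ls\in\langle E_i\rangle,$$
and $Lb\in\langle E_i\rangle$ by primality. Lemma 10 proves $E_i=0\to[\alpha]E_i=0$ for each $i$. Monotonicity and a case distinction give $\vdash F_Y\to[\alpha]F_Y$.

*Choice.* Apply the induction hypothesis to both branches, enlarge their sets of endpoints to $Y$ by (7), and use the choice axiom.

*Sequence.* Apply the induction hypothesis to $X$ and to the set of intermediate points. Combine the results by monotonicity and the composition axiom.

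*Loop.* Let $\alpha$ be $\beta^*$. All runs of $\beta$ from $Y$ end in $Y$. The induction hypothesis and (7) give $\vdash F_Y\to[\beta]F_Y$, so loop induction gives $\vdash F_Y\to[\beta^*]F_Y$. Finally, $\vdash F_X\to F_Y$ because $X\subseteq Y$.

(2) The proof is by induction on $P$. If $e=0$ is true on $X$, then $e\in J(X)$, and $F_X\to e=0$ is valid by (3). Conjunctions are immediate. For $P_1\vee P_2$, write $X=X_1\cup X_2$ with $P_i$ true on $X_i$, and use (7). For $[\alpha]P_1$, the formula $P_1$ is true on the set $Y$ from part (1). Combine $\vdash F_X\to[\alpha]F_Y$ with $\vdash F_Y\to P_1$ by monotonicity. ∎
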